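# Safe Local Refinement via PageRank Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Local calibration methods mix a classifier's forecast with label frequencies from nearby calibration samples. We ask which neighborhood weights can be trusted when nothing is assumed about the labels, and answer this for weights that do not depend on the labels. On a finite feature space, the mixture never hurts any decision maker if and only if the weights come from a personalized PageRank that stays inside the level sets of the original forecast and satisfies a covering condition. We also give an exact formula for the worst-case overconfidence of arbitrary weights. It shows that weights with overconfidence $\varepsilon$ are within mean total variation $\varepsilon$ of a PageRank. Finally, we determine the statistical price of limiting overconfidence. For twice differentiable class probabilities in dimension $d$, and $\varepsilon$ down to a negative power of $n$, the best linear rule with overconfidence at most $\varepsilon$ has squared error of order $(\Lambda/n)^{4/(d+4)}$. Here $\Lambda=1$ for $d\le3$, $\Lambda=\log(e/\varepsilon)$ for $d=4$, and $\Lambda=\varepsilon^{-(d-4)/2}$ for $d\ge5$. From dimension four on, every rate-optimal linear smoother is therefore overconfident by a constant on some distribution.

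## 1 Introduction

A user who acts on predicted probabilities expects to receive the utility that those probabilities promise. Neural classifiers often promise too much, and post-hoc calibration tries to repair this with held-out data (Guo et al., 2017).

Local Adaptive Probability Estimation (LAPE), proposed by Wang, Yu and Ming (2026), keeps an existing forecast as an *anchor* and mixes it with the label frequency among nearest neighbors in feature space. Its authors prove consistency when class probabilities are Lipschitz in the features. They note that the method depends on the quality of this geometry, and several of their experiments show calibration error growing after refinement. Histogram binning needs no such geometry (Gupta et al., 2020), but it approximates smooth probabilities poorly. This suggests a question: *which neighborhood votes stay trustworthy however uninformative the geometry is, and how accurate can they be when it is informative?*

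The answer is a vote collected by a random walk that stops at a memoryless time, that is, a personalized PageRank. Our contributions are the following.

1. For every positive anchor and every nonzero mixing weight, we characterize the votes whose refinement is never worse than the anchor under any proper score (Theorem 5.1).
2. We express the worst-case overconfidence of any vote as the value of a linear program. This gives a stability theorem whose constant does not depend on the size of the feature space (Theorem 5.2).
3. We find the minimax trade-off between overconfidence and squared error among all linear rules, for random design and an independent test point (Theorem 5.4). The constraint is free exactly when $d\le3$.

## 2 Preliminary

### 2.1 Problem Setup

Let $\Delta$ be the simplex on $K\ge2$ classes, with vertices $e_1,\dots,e_K$. A *proper score* is a map $s:\Delta\to\mathbb R^K$ such that
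$$\langle q,s(q)\rangle\ge\langle q,s(q')\rangle\qquad\text{for all }q,q'\in\Delta .$$
The forecast $q$ earns $s_y(q)$ when the label is $y$. Every finite decision problem gives a proper score, in which $s(q)$ is the utility vector of a best response to $q$. The simplest examples are the *two-action scores* $s(q)=c\,\mathbb I(\langle q,c\rangle>0)$ with $c\in\mathbb R^K$.

Write $\operatorname{osc}(z)=\max_kz_k-\min_kz_k$ and $\mathrm{TV}(q,q')=\frac12\|q-q'\|_1$. A score has *unit stakes* if $\operatorname{osc}(s(q))\le1$ for all $q$.

We begin with a feature space of $N$ sites, with probabilities $\mu_i>0$. The *truth* $P$ and the *anchor* $\pi$ are $N\times K$ matrices with rows in $\Delta$. A *vote* is an $N\times N$ row-stochastic matrix $W$, chosen without knowledge of $P$. For $\alpha\in(0,1]$, the refined forecast is
$$H=(1-\alpha)\pi+\alpha WP. \tag{1}$$
With nearest-neighbor weights, this is the population form of LAPE at fixed hyperparameters.

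The value of a forecast $F$ is $V_s(F)=\sum_i\mu_i\langle P_i,s(F_i)\rangle$. The *overconfidence* of a vote is the largest excess of promised over delivered utility:
$$\mathrm{Over}(W)=\sup_{K,P,s}\ \sum_i\mu_i\big\langle (WP)_i-P_i,\ s((WP)_i)\big\rangle, \tag{2}$$
where $s$ ranges over proper scores with unit stakes. For the zero-one score, the sum is average confidence minus accuracy.

### 2.2 Motivation

**Observation 1.** A neighborhood can reverse the truth. The average of $\cos(\omega\,\cdot)$ over $[x-r,x+r]$ is $\cos(\omega x)\sin(\omega r)/(\omega r)$. It has the opposite sign to $\cos(\omega x)$ when $\pi<\omega r<2\pi$.

**Observation 2.** Validation inside the neighborhood does not detect the reversal. For each query, LAPE selects a size $m\in\{\lfloor\sqrt n/10\rfloor,\dots,\lfloor\sqrt n/2\rfloor\}$ and a weight $\alpha\in[0,1]$. It minimizes a Gaussian-weighted leave-one-out log loss over the $m$ neighbors themselves.

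**Proposition 2.1.** *Let $X$ be uniform on $[0,1]$, and let $\mathbb P(Y=1\mid X=x)=p_n(x)=\frac12+\frac14\cos(\omega_nx)$ with $\omega_n=2\pi\lfloor10\sqrt n\rfloor$. Run LAPE on $n$ samples, with the identity feature map and the perfectly calibrated anchor $1/2$. Its output $\hat p$ satisfies*
$$\mathbb P\big\{(\hat p(X)-\tfrac12)(p_n(X)-\tfrac12)<0\big\}\to1 .$$

Refinement thus lowers the accuracy from $1/2$ to $1/2-1/(2\pi)$ in the limit. This is compatible with the consistency of LAPE, because $p_n$ changes with $n$.

## 3 PageRank Votes

### 3.1 General Methodology

Partition the sites into cells $C_1,\dots,C_r$. Let $\rho_a=\mu(C_a)$ and $\mu^a=\mu(\cdot\mid C_a)$. A *generator* is an $r\times r$ matrix $Q$ with nonnegative off-diagonal entries and zero row sums. Its resolvent $R=(I-Q)^{-1}=\int_0^\infty e^{-t}e^{tQ}\,dt$ is stochastic and has a positive diagonal.

**Definition 3.1.** A vote $W$ is a *PageRank vote* if, for some partition and some generator,
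$$W_i=\sum_bR_{ab}\,\mu^b\qquad\text{for all } a \text{ and } i\in C_a .$$
It is *covering* if $\nu:=\rho(I-Q)$ is nonnegative, and *balanced* if $\rho Q=0$.

In words, a Markov chain starts from the query's cell and runs for an exponential time. A label is then read from the cell where it stops. Balanced votes are covering, and covering means that $\mu$ is a convex combination of the rows of $W$. The case $Q=0$ is histogram binning.

### 3.2 Applying PageRank Votes to a Calibration Dataset

Fix a finite partition of an arbitrary feature space, and let $a(x)$ be the cell of $x$. Fix a connected weighted undirected graph on the cells, with Laplacian $L$. Given $n$ samples, let $D$ be the diagonal matrix of cell counts, and let $Z_a=\sum_{i:a(X_i)=a}e_{Y_i}$. Put
$$U=(D+L)^{-1}Z. \tag{3}$$
This is Laplacian smoothing (Smola and Kondor, 2003) of binned labels. If no cell is empty, it is the balanced PageRank vote with $Q=-D^{-1}L$ on the sample. At a new point, its overconfidence is controlled by its average leverage.

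**Proposition 3.2.** *Let $(X_1,Y_1),\dots,(X_n,Y_n),(X,Y)$ be exchangeable, and let $D_+$ hold the cell counts of all $n+1$ points. Let $s$ be a proper score with unit stakes and $\operatorname{osc}(s(q)-s(q'))\le\lambda\,\mathrm{TV}(q,q')$. Then*
$$\mathbb E\big\langle U_{a(X)}-e_Y,\ s(U_{a(X)})\big\rangle\le\frac{1+\lambda}{n+1}\,\mathbb E\operatorname{tr}\big(D_+(D_++L)^{-1}\big).$$

## 4 Extension to Smooth Probabilities

Now let the data and the test point be i.i.d. on $\mathbb T^d\times\{0,1\}$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Write $p(x)=\mathbb P(Y=1\mid X=x)$. A *linear rule* has the form
$$\hat p(x)=W_0(x)+\sum_{i=1}^nW_i(x)Y_i .$$
The weights are real and may depend on $x$, on all features and on independent randomness, but not on the labels. Examples are nearest neighbors, kernel and local polynomial smoothers, kernel ridge regression, and LAPE with a fixed anchor and fixed $(m,\alpha)$.

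A binary proper score enters (2) only through the nondecreasing function $\varphi=s_1-s_0$. Every nondecreasing $\varphi$ arises in this way, from $s_y(q)=\int_0^q\varphi+(y-q)\varphi(q)$. Let $\Phi$ be the set of nondecreasing 1-Lipschitz maps $\mathbb R\to[-1,1]$. Define
$$\mathrm{Over}_n(\hat p)=\sup_{\text{all laws}}\ \sup_{\varphi\in\Phi}\ \mathbb E\big[(\hat p(X)-Y)\,\varphi(\hat p(X))\big],\qquad \mathrm{Risk}_n(\hat p)=\sup_{\mathcal P}\ \mathbb E\big(\hat p(X)-p(X)\big)^2 .$$
The class $\mathcal P$ contains the laws for which $X$ has a 1-Lipschitz density with values in $[\frac12,2]$, and $p$ is $C^2$ with $\|\nabla^2p\|_{\rm op}\le1$. So we ask for reliability under every law, and for accuracy under smooth laws.

For a tolerance $\varepsilon\in(0,1]$, put
$$\Lambda_d(\varepsilon)=\begin{cases}1,&d\le3,\\ \log(e/\varepsilon),&d=4,\\ \varepsilon^{-(d-4)/2},&d\ge5,\end{cases}\qquad h=\Big(\frac{\Lambda_d(\varepsilon)}n\Big)^{1/(d+4)} .$$

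**Algorithm 1 (extrapolated PageRank vote).**

1. Divide $\mathbb T^d$ into cubes of side $\ell=1/\lceil1/(h\sqrt\varepsilon)\rceil$, with centers $x_a$.
2. Join cubes that share a face by an edge of weight $n\ell^{d-2}h^2$. Compute the class-one probabilities $U_a$ from (3).
3. For a query $x$ in cube $a$, set $\eta=\varepsilon/4$ and $x'=x_a+(x-x_a)/\eta$.
4. Return $\hat p(x)=(1-\eta)U_a+\eta\,(\mathcal IU)(x')$, where $\mathcal I$ is periodic multilinear interpolation between the centers.

Since $x=(1-\eta)x_a+\eta x'$, the last step cancels the first-order bias of binning. It changes the forecast by at most $\eta$.

## 5 Theoretical Results

All proofs are in Appendix B.

**Theorem 5.1 (Safe refinement).** *Fix $\alpha\in(0,1]$ and an anchor $\pi$ with positive entries. For the refinement (1), the following are equivalent.*

1. *$V_s(H)\ge V_s(\pi)$ for every truth $P$ and every proper score $s$.*
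2. *$V_s(H)\ge V_s(\pi)$ for every truth $P$ and every two-action score $s$.*
3. *$W$ is a covering PageRank vote, and $W_{ij}=0$ whenever $\pi_i\ne\pi_j$.*

The anchor need not be calibrated. Condition 3 does not involve $\alpha$, so a small mixing weight cannot make an unsafe vote safe. For a PageRank vote the relation $W_{ij}>0$ is transitive, which excludes the usual overlapping neighborhoods.

The next result applies to every vote. Group the sites into cells $C_a$ on which the rows of $W$ agree, and call the distinct rows $w_a$.

**Theorem 5.2 (Exact overconfidence).** *For every vote $W$,*
$$\mathrm{Over}(W)=\min_{Q}\ \frac12\sum_a\rho_a\Big\|w_a-\sum_bQ_{ab}w_b-\mu^a\Big\|_1, \tag{4}$$
*where the minimum is over generators with $\rho Q=0$. Moreover, some balanced PageRank vote $W'$ satisfies*
$$\sum_i\mu_i\,\mathrm{TV}(W_i,W_i')\le\mathrm{Over}(W).$$
*In particular, $\mathrm{Over}(W)=0$ if and only if $W$ is a balanced PageRank vote.*

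**Corollary 5.3 (Nearest neighbors).** *Let $\mu$ be uniform, and let $W_i$ be uniform on a set $\mathcal N(i)\ni i$ of size $m$. Let $c_i$ be the number of sites $j$ with $\mathcal N(j)=\mathcal N(i)$. Then $\mathrm{Over}(W)=1-\frac1{Nm}\sum_ic_i$.*

The worst case in these two statements may use $N$ classes and a discontinuous score. The next theorem uses only two classes and Lipschitz scores. Let $\varepsilon_n=n^{-2/(d+4)}\log n$ for $d\le3$, and $\varepsilon_n=n^{-1/d}\log n$ for $d\ge4$.

**Theorem 5.4 (The price of limiting overconfidence).** *There are $c,C,n_0>0$, depending only on $d$, such that for all $n\ge n_0$ and $\varepsilon\in[\varepsilon_n,1]$,*
$$c\Big(\frac{\Lambda_d(\varepsilon)}n\Big)^{\frac4{d+4}}\le\inf\big\{\mathrm{Risk}_n(\hat p):\ \hat p\text{ linear},\ \mathrm{Over}_n(\hat p)\le\varepsilon\big\}\le C\Big(\frac{\Lambda_d(\varepsilon)}n\Big)^{\frac4{d+4}} .$$
*Algorithm 1 attains the upper bound. The lower bound holds even if $X$ is known to be uniform in both criteria.*

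The unconstrained minimax rate is $n^{-4/(d+4)}$ (Stone, 1982). The constraint therefore divides the effective sample size by $\Lambda_d(\varepsilon)$.

Suppose a linear rule has risk at most $An^{-4/(d+4)}$ for a fixed $A$. For large $n$, its overconfidence is at least $e^{-CA^2}$ when $d=4$. When $d\ge5$, it is at least $\min\{1,cA^{-(d+4)/(2d-8)}\}$. At the smallest tolerance $\varepsilon_n$, the rate for $d\ge5$ is $n^{-2/d}$ up to a logarithmic factor. This is still faster than the histogram rate $n^{-2/(d+2)}$.

**Geometric interpretation.** Brownian motion stopped at an exponential time has a density with Fourier transform $(1+h^2|\omega|^2)^{-1}$. For $d\ge3$ this density has a spike of order $|x|^{2-d}$ at its starting point. The spike is square integrable only for $d<4$, so in higher dimensions it inflates the variance. Our lower bound shows that no linear rule can avoid this. A rule with root risk $h^2$ must respond to the frequency $\omega$ with amplitude at least of order $(h|\omega|)^{-2}$, from $|\omega|\asymp1/h$ up to $|\omega|\asymp1/(h\sqrt\varepsilon)$.

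## 6 Conclusion

Among label-independent votes, safety under all proper scores forces the PageRank form. Small overconfidence forces closeness to it. Limiting overconfidence costs nothing in rate up to dimension three, a logarithm of the tolerance in dimension four, and a power of it beyond.

**Limitation.** Theorems 5.1 and 5.2 concern population or in-sample votes. Proposition 3.2 and Theorem 5.4 concern new test points, and they average over the calibration set. Theorem 5.4 does not determine the trade-off below $\varepsilon_n$. It also does not cover rules that are nonlinear in the labels, such as a smoother followed by a second recalibration. The adaptive version of LAPE is treated only in Proposition 2.1. We report no experiments.

## References

- Bénilan, P. and Crandall, M. G. (1991). Completely accretive operators. In *Semigroup Theory and Evolution Equations*.
- Błasiok, J., Gopalan, P., Hu, L. and Nakkiran, P. (2023). A unifying theory of distance from calibration. *STOC*.
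- Choquet, G. and Deny, J. (1956). Modèles finis en théorie du potentiel. *J. Analyse Math.*
- Dellacherie, C., Martínez, S. and San Martín, J. (2020). Inverse M-matrix, a new characterization. *Linear Algebra Appl.*
- Fujisawa, M. and Futami, F. (2025). $L_2$-regularized empirical risk minimization guarantees small smooth calibration error. arXiv:2510.13450.
- Green, A., Balakrishnan, S. and Tibshirani, R. J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.
- Guo, C., Pleiss, G., Sun, Y. and Weinberger, K. Q. (2017). On calibration of modern neural networks. *ICML*.
- Gupta, C., Podkopaev, A. and Ramdas, A. (2020). Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*.
- Huang, Q., He, H., Singh, A., Lim, S.-N. and Benson, A. R. (2020). Combining label propagation and simple models out-performs graph neural networks. arXiv:2010.13993.
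- Hunt, G. A. (1957). Markoff processes and potentials II. *Illinois J. Math.*
- Kakade, S. M. and Foster, D. P. (2008). Deterministic calibration and Nash equilibrium. *J. Comput. System Sci.*
- Kleinberg, R., Paes Leme, R., Schneider, J. and Teng, Y. (2023). U-calibration: forecasting for an unknown agent. *COLT*.
- Pilavcı, Y. Y., Amblard, P.-O., Barthelmé, S. and Tremblay, N. (2021). Graph Tikhonov regularization and interpolation via random spanning forests. *IEEE Trans. Signal Inf. Process. Netw.*
- Ranjan, R. and Gneiting, T. (2010). Combining probability forecasts. *J. R. Stat. Soc. B*.
- Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.*
- Sadhanala, V., Wang, Y.-X. and Tibshirani, R. J. (2016). Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. arXiv:1605.08400.
- Smola, A. J. and Kondor, R. (2003). Kernels and regularization on graphs. *COLT*.
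- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wang, X., Yu, C. and Ming, R. (2026). Residual calibration via local feature-space refinement. arXiv:2610.30652.
- Zhou, D., Bousquet, O., Lal, T. N., Weston, J. and Schölkopf, B. (2004). Learning with local and global consistency. *NIPS 16*.

## A Related Work

**Distribution-free calibration.** Gupta et al. (2020) show that distribution-free calibration is tied to partitions of the feature space. Comparison with constant forecasts under all proper scores is the U-calibration criterion of Kleinberg et al. (2023). Our $\mathrm{Over}_n$ is a one-sided version of smooth calibration error (Kakade and Foster, 2008; Błasiok et al., 2023). Hence the lower bound in Theorem 5.4 also applies to linear rules whose expected smooth calibration error is at most $\varepsilon$ under every law. Fujisawa and Futami (2025) bound that error for regularized kernel methods, and find the one-dimensional Laplace kernel especially well suited.

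**Potential theory.** Characterizations of Markov resolvents by maximum principles go back to Choquet and Deny (1956) and Hunt (1957). Dellacherie et al. (2020) characterize inverse M-matrices by the positivity of certain inner products. The last step of our proof of Theorem 5.1 is an argument of this classical kind. Lemma B.1 is the standard convexity inequality for Markov generators; compare Bénilan and Crandall (1991). The construction of a score from dual variables follows Rockafellar (1966).

**Graph smoothing.** Resolvent smoothing of labels is well established (Smola and Kondor, 2003; Zhou et al., 2004), and Huang et al. (2020) use it to correct a base predictor. For undirected graphs it is an average of random histograms (Pilavcı et al., 2021). This connects its behavior to the underconfidence of pooled calibrated forecasts (Ranjan and Gneiting, 2010). Dimension four already appears in risk bounds for Laplacian smoothing over first-order Sobolev classes (Sadhanala et al., 2016; Green et al., 2021).

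**Position of this work.** Those risk bounds analyze one estimator. Theorem 5.4 derives the same critical dimension for every linear rule from a calibration requirement alone, with matching rates. To our knowledge, this trade-off, the formula (4) with its stability bound, and the characterization of safe refinement for an arbitrary anchor are new.

## B Technical Proofs

### B.1 Notations

Constants $c,C$ depend only on $d$ and may change between occurrences. We write $\mathbf 1$ for the all-ones vector. If the entries of a vector $v$ sum to zero, then
$$\tfrac12\|v\|_1=\max_{0\le z\le\mathbf 1}\langle v,z\rangle,\qquad |\langle v,z\rangle|\le\tfrac12\|v\|_1\operatorname{osc}(z)\ \text{ for all }z. \tag{5}$$

### B.2 Preliminary Lemmas

**Lemma B.1.** *Let $Q$ be a generator, let $s$ be proper, and let $U_a\in\Delta$. Put $G_a=\langle U_a,s(U_a)\rangle$. Then $\langle(QU)_a,s(U_a)\rangle\le(QG)_a$.*

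*Proof.* We have $\langle U_b,s(U_a)\rangle\le G_b$, with equality for $b=a$. Multiply by $Q_{ab}$, which is nonnegative for $b\ne a$, and sum over $b$. ∎

**Lemma B.2.** *If $W$ is a covering PageRank vote, then $V_s(WP)\ge\sum_i\mu_i\langle P_i,s(q)\rangle$ for every truth $P$, every proper $s$ and every $q\in\Delta$.*

*Proof.* Let $\bar P_a=\mu^aP$. The forecast on $C_a$ is $U_a$, where $(I-Q)U=\bar P$. By Lemma B.1, then by $\nu\ge0$ and propriety,
$$V_s(WP)=\sum_a\rho_a\langle\bar P_a,s(U_a)\rangle\ge\sum_a\rho_a(G-QG)_a=\sum_a\nu_aG_a\ge\Big\langle\sum_a\nu_aU_a,\ s(q)\Big\rangle .$$
Finally, $\nu U=\rho\bar P=\sum_i\mu_iP_i$. ∎

**Lemma B.3 (Tropp, 2012, Theorem 1.1).** *Let $A_1,\dots,A_n$ be independent positive semidefinite Hermitian $k\times k$ matrices, with $\|A_i\|_{\rm op}\le k$ and $\mathbb EA_i=I$. Then $\mathbb P(\|\sum_iA_i\|_{\rm op}\ge2n)\le k(e/4)^{n/k}$.*

### B.3 Proof of Theorem 5.1

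Clearly 1 implies 2. Step 1 shows that 3 implies 1. Steps 2 to 4 show that 2 implies 3.

**Step 1: Sufficiency.** Since $R_{aa}>0$, each cell lies in one level set of $\pi$. Hence $R$, and therefore $Q$, is block diagonal over the level sets. Each block is a covering PageRank vote. We may thus assume that the anchor has a single value $q$.

For $u\in\Delta$ put $\tilde u=(1-\alpha)q+\alpha u$, and define
$$\tilde s(u)=\alpha s(\tilde u)+(1-\alpha)\langle q,s(\tilde u)\rangle\mathbf 1 .$$
Then $\langle v,\tilde s(u)\rangle=\langle\tilde v,s(\tilde u)\rangle$ for $v\in\Delta$, so $\tilde s$ is proper. Lemma B.2, applied to $\tilde s$, gives
$$\alpha V_s(H)+(1-\alpha)\sum_i\mu_i\langle q,s(H_i)\rangle\ge\alpha V_s(\pi)+(1-\alpha)\langle q,s(q)\rangle .$$
As $\langle q,s(H_i)\rangle\le\langle q,s(q)\rangle$, we obtain $V_s(H)\ge V_s(\pi)$.

**Step 2: Reduction to level sets.** Assume condition 2, and first take $P=\pi$. If $H_i\ne\pi_i$ for some $i$, choose $c$ with $\langle H_i,c\rangle>0>\langle\pi_i,c\rangle$. Under the corresponding two-action score, the anchor is optimal at every site and $H$ is strictly worse at $i$. This is impossible, so $W\pi=\pi$.

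Fix a level set $B=\{i:\pi_i=q\}$. A generic $c\ne0$ with $\langle q,c\rangle=0$ has $\langle\pi_j,c\rangle\ne0$ for all $j\notin B$. Such a $c$ is not constant, so some $v$ with zero sum has $\langle v,c\rangle=1$.

Given $f\in\mathbb R^N$, take $P_i=\pi_i+\tau f_iv$ with $\tau>0$ small. Then $H_i=\pi_i+\alpha\tau(Wf)_iv$. Outside $B$, the forecasts $H$ and $\pi$ choose the same action. On $B$, the anchor earns zero. Condition 2 therefore gives
$$\sum_{i\in B}\mu_if_i\,\mathbb I\big((Wf)_i>0\big)\ge0\qquad\text{for all }f\in\mathbb R^N. \tag{6}$$
Suppose $W_{ij}>0$ with $i\in B$ and $j\notin B$. Then (6) fails for $f=-\mathbb I_B+te_j$ with $t$ large. So $W$ is block diagonal, and it remains to treat one block.

**Step 3: Finding the cells.** Group the sites of $B$ into $r$ cells according to their rows. Let $\mathcal V$ be the space of functions that are constant on cells. The range of $W$ lies in $\mathcal V$.

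Choose $f$ such that $Wf$ takes distinct values on distinct cells, and let $g\in\ker W$. Apply (6) to $f-t\mathbf 1+\tau g$ and let $\tau\to\pm\infty$. This shows that $g$ is orthogonal in $L^2(\mu)$ to $\mathbb I(Wf>t)$ for every $t$. These indicators span $\mathcal V$, so $\ker W\subseteq\mathcal V^\perp$. Since $W$ has rank at most $r$, equality holds.

Thus $Wf$ depends only on the cell means of $f$, and it determines them. In other words, $W_i=\sum_bR_{ab}\mu^b$ for $i\in C_a$, where $R$ is invertible and $R\mathbf 1=\mathbf 1$.

**Step 4: Finding the generator.** Let $A=R^{-1}$. Applied to the function with cell values $Au$, inequality (6) becomes
$$\sum_a\rho_a(Au)_a\,\mathbb I(u_a>0)\ge0\qquad\text{for all }u\in\mathbb R^r .$$
Taking $u=\tau e_a-e_b$ with $a\neq b$ and $\tau\downarrow0$ gives $A_{ab}\le0$. Since $A\mathbf 1=\mathbf 1$, the matrix $Q=I-A$ is a generator. Taking $u=e_b+\tau\mathbf 1$ and $\tau\downarrow0$ gives $(\rho A)_b\ge0$, which is the covering condition. ∎

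### B.4 Proofs of Theorem 5.2 and Corollary 5.3

**Step 1: Upper bound.** Let $\rho Q=0$, and put $E_a=w_a-\sum_bQ_{ab}w_b-\mu^a$. The entries of $E_a$ sum to zero. With $U_a=w_aP$, the sum in (2) equals
$$\sum_a\rho_a\langle(QU)_a,s(U_a)\rangle+\sum_a\rho_a\sum_jE_{aj}\langle P_j,s(U_a)\rangle .$$
By Lemma B.1, the first term is at most $\rho QG=0$. For fixed $a$, the numbers $\langle P_j,s(U_a)\rangle$ lie in an interval of length one. By (5), the second term is at most $\frac12\sum_a\rho_a\|E_a\|_1$.

**Step 2: Duality.** Put $F_{ab}=\rho_aQ_{ab}$ for $a\ne b$. Generators with $\rho Q=0$ correspond exactly to arrays $F\ge0$ with equal inflow and outflow at each cell. By (5), the right side of (4) is
$$\min_F\ \max_{z_a\in[0,1]^N}\ \Big[\sum_a\rho_a\langle w_a-\mu^a,z_a\rangle-\sum_{a\ne b}F_{ab}\langle w_b-w_a,z_a\rangle\Big].$$
This is a feasible and bounded linear program. Attach multipliers $g_a\in\mathbb R$ to the flow constraints. By strong duality, the minimum is attained and equals
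$$\max\Big\{\sum_a\rho_a\langle w_a-\mu^a,z_a\rangle:\ z_a\in[0,1]^N,\ \ g_b-g_a\ge\langle w_b-w_a,z_a\rangle\ \text{ for all }a,b\Big\}. \tag{7}$$

**Step 3: A worst-case decision problem.** Take a maximizer of (7), and set $\sigma_a=z_a+(g_a-\langle w_a,z_a\rangle)\mathbf 1$. The constraints say that $\langle w_b,\sigma_a\rangle\le g_b=\langle w_b,\sigma_b\rangle$.

Let $K=N$, and let $s(q)$ maximize $\langle q,\cdot\rangle$ among the vectors $\sigma_a$. The rows $w_a$ are distinct, so we can break ties with $s(w_a)=\sigma_a$. This score is proper and has unit stakes. For $P=I$, the sum in (2) equals (7). This proves (4).

**Step 4: Stability.** Let $Q$ attain (4), and let $W'$ be its PageRank vote, with rows $w'_a$. Then $w_a-w'_a=\sum_bR_{ab}E_b$. Since $R\ge0$ and $\rho R=\rho$,
$$\sum_a\rho_a\|w_a-w_a'\|_1\le\sum_b\rho_b\|E_b\|_1=2\,\mathrm{Over}(W).$$
Conversely, let $W$ be a balanced PageRank vote. Its cells have distinct rows because $R$ is invertible, and its own generator makes (4) vanish. ∎

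*Proof of Corollary 5.3.* Each cell $C_a$ lies inside its common neighborhood $\mathcal N_a$. Taking $Q=0$ in (4) gives the upper bound $\sum_a\rho_a(1-|C_a|/m)$. In (7), take $g=0$ and let $z_a$ be the indicator of $\mathcal N_a\setminus C_a$. This is feasible because $\langle w_b,z_a\rangle\le1-|C_a|/m=\langle w_a,z_a\rangle$. It has the same value as the upper bound. ∎

### B.5 Proof of Proposition 3.2

The graph is connected and $D\ne0$. So $D+L$ is positive definite with nonpositive off-diagonal entries, and its inverse is entrywise nonnegative. Also $(D+L)^{-1}D\mathbf 1=\mathbf 1$. Hence every row of $U$ lies in $\Delta$, including the rows of empty cells.

Count $(X,Y)$ as point $n+1$, and let $U^+$ be the fit (3) on all $n+1$ points. Lemma B.1 with $Q=-L$ gives
$$\sum_{i=1}^{n+1}\big\langle U^+_{a(X_i)}-e_{Y_i},s(U^+_{a(X_i)})\big\rangle=\sum_a\big\langle(-LU^+)_a,s(U_a^+)\big\rangle\le\sum_a(-LG)_a=0 .$$
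By exchangeability, the last summand has nonpositive expectation.

Let $a=a(X)$ and $w=((D_++L)^{-1})_{aa}$. The matrix $(D_++L)(U^+-U)$ vanishes outside row $a$, where it equals $e_Y-U_a$. Thus $U_a^+-U_a=w(e_Y-U_a)$, and $\mathrm{TV}(U^+_a,U_a)\le w$.

By (5), the map $q\mapsto\langle q-e_Y,s(q)\rangle$ is $(1+\lambda)$-Lipschitz in total variation. Exchangeability gives $\mathbb Ew=\mathbb E\operatorname{tr}(D_+(D_++L)^{-1})/(n+1)$, which completes the proof. ∎

### B.6 Proof of Theorem 5.4: Upper Bound

Write $\Lambda=\Lambda_d(\varepsilon)$. The claimed rate is $h^4$. Uniformly over $\varepsilon\in[\varepsilon_n,1]$, and for large $n$,
$$h^2/\varepsilon=o(1),\qquad n(h\sqrt\varepsilon)^d\ge\log^2n. \tag{8}$$
Indeed, for $d\le3$ we have $h^2/\varepsilon\le1/\log n$. For $d\ge5$ we have $h^2/\varepsilon=(n\varepsilon^d)^{-2/(d+4)}\le1/\log n$. In both cases, $n(h\sqrt\varepsilon)^d=\Lambda\varepsilon^{d/2}/h^4\ge(\varepsilon/h^2)^2$. For $d=4$ we have $h^2/\varepsilon\le(\log n)^{-3/4}$ and $n(h\sqrt\varepsilon)^4=\varepsilon^2\sqrt{n\Lambda}$.

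In particular, $\ell\asymp h\sqrt\varepsilon$, and the number of cells is $\ell^{-d}\le Cn/\log^2n$.

**Step 1: Spectral bounds.** Write $L=n\ell^dL_0$. The eigenvalues of $L_0$ are indexed by $\omega\in2\pi\mathbb Z^d\cap(-\pi/\ell,\pi/\ell]^d$. They equal $4(h/\ell)^2\sum_k\sin^2(\ell\omega_k/2)$, which is at least $4h^2|\omega|^2/\pi^2$. Summing over dyadic shells gives
$$\operatorname{tr}(I+L_0)^{-2}\le Ch^{-d}\Big(1+\int_1^{C/\sqrt\varepsilon}t^{d-5}\,dt\Big)\le Ch^{-d}\Lambda=Cnh^4. \tag{9}$$
By Cauchy–Schwarz and $\ell^{-d}\le n$, we also have $\operatorname{tr}(I+L_0)^{-1}\le Cnh^2$.

**Step 2: Overconfidence under every law.** Consider
$$\operatorname{tr}\big(D_+(D_++L)^{-1}\big)=\ell^{-d}-\operatorname{tr}\big(L^{1/2}(D_++L)^{-1}L^{1/2}\big).$$
This is concave in $D_+$, because matrix inversion is operator convex. It is also invariant under translations of the grid. Averaging over translations bounds it by its value at $D_+=(n+1)\ell^dI$. That value is at most $2\operatorname{tr}(I+L_0)^{-1}\le Cnh^2$.

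Proposition 3.2 with $\lambda=1$ now bounds the overconfidence of $U_{a(X)}$ by $Ch^2$. The map $q\mapsto(q-Y)\varphi(q)$ is 2-Lipschitz on $[0,1]$, and $|\hat p(X)-U_{a(X)}|\le\varepsilon/4$. By (8),
$$\mathrm{Over}_n(\hat p)\le\varepsilon/2+Ch^2\le\varepsilon .$$

**Step 3: Error at the cell centers.** Fix a law in $\mathcal P$. Let $p_a=p(x_a)$ and $\bar p_a=\mathbb E[Y\mid a(X)=a]$. On the torus, the Hessian bound implies $|\nabla p|\le C$. Taylor's formula and the Lipschitz property of the density give $|\bar p_a-p_a|\le C\ell^2\le Ch^2$. Bounding second differences gives $|(L_0p)_a|\le dh^2$.

Let $\mathcal E$ be the event that every count lies in $[n\ell^d/4,\,4n\ell^d]$. By Chernoff's bound and (8), $\mathbb P(\mathcal E^c)$ decays faster than every power of $n$. With $A=D+L$, and $Z$ the class-one counts,
$$U-p=A^{-1}\big(D(\bar p-p)-Lp\big)+A^{-1}\zeta,\qquad\zeta=Z-D\bar p .$$
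On $\mathcal E$, the vector $D(\bar p-p)-Lp$ is entrywise at most $Ch^2D\mathbf 1$ in absolute value. Since $A^{-1}\ge0$ entrywise and $A^{-1}D\mathbf 1=\mathbf 1$, the first term is bounded by $Ch^2$ in every coordinate.

Given the cell memberships, the $\zeta_a$ are independent and centered, with variance at most $D_{aa}/4$. On $\mathcal E$ we have $A\succeq\frac14n\ell^d(I+L_0)$. Monotonicity of eigenvalues and (9) give
$$\ell^d\,\mathbb E\big[\|A^{-1}\zeta\|_2^2\,\mathbb I_{\mathcal E}\big]\le n\ell^{2d}\,\mathbb E\big[\operatorname{tr}(A^{-2})\,\mathbb I_{\mathcal E}\big]\le\frac{16}n\operatorname{tr}(I+L_0)^{-2}\le Ch^4 .$$
Off $\mathcal E$, use $|U_a-p_a|\le1$. Altogether,
$$\ell^d\sum_a\mathbb E(U_a-p_a)^2\le Ch^4. \tag{10}$$

**Step 4: Error at the query.** First apply the last step of Algorithm 1 to the exact values $p_a$. Regard $p$ as a periodic function on $\mathbb R^d$. Interpolation has error at most $C\ell^2$. The linear Taylor terms cancel because $x=(1-\eta)x_a+\eta x'$. Hence
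$$\big|(1-\eta)p_a+\eta(\mathcal Ip)(x')-p(x)\big|\le C\big(\ell^2+\eta(\ell/\eta)^2\big)\le Ch^2 .$$
Now fix the offset $x-x_a$. The remaining error is a convex combination of translates of the array $(U_a-p_a)_a$, with coefficients that do not depend on $a$. Its sum of squares over $a$ is therefore at most $\sum_a(U_a-p_a)^2$. Integrate over the offset, and use (10) and the upper bound on the density. This gives $\mathrm{Risk}_n(\hat p)\le Ch^4$. ∎

### B.7 Proof of Theorem 5.4: Lower Bound

Let $X$ be uniform. Suppose that a linear rule has overconfidence at most $\varepsilon$ and risk at most $\delta^2$, where $\delta=\gamma h^2$ for a fixed $\gamma\in(0,1]$. We show that $\gamma\ge c$. The constants $c,C$ do not depend on $\gamma$, although the threshold for $n$ may.

Write $\mathcal Wf=\sum_iW_i(X)f(X_i)$. In this proof, $\|\cdot\|_r$ is the $L^r$ norm over all randomness, and a function $f$ is identified with $f(X)$.

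**Step 1: Consequences of small risk.** Let $b_0=W_0+\frac12\mathcal W\mathbf 1-\frac12$. The bias–variance decomposition at $p\equiv\frac12$ gives
$$\|b_0\|_2\le\delta,\qquad\mathbb E\sum_{i=1}^nW_i(X)^2\le4\delta^2. \tag{11}$$
The weights do not depend on the labels. So for every measurable $p$, the noise $\sum_iW_i(X)(Y_i-p(X_i))$ has $L^2$ norm at most $\delta$.

Let $f\in C^2(\mathbb T^d)$ satisfy $|f|\le1$ and $\|\nabla^2f\|_{\rm op}\le\beta$, where $\beta\ge2$. The risk bound at $p=\frac12+f/\beta$ gives $\|b_0+(\mathcal Wf-f)/\beta\|_2\le\delta$. Hence
$$\|\mathcal Wf-f\|_2\le2\beta\delta. \tag{12}$$

**Step 2: Variance limits the total response.** Let $\Gamma\subseteq\mathbb T^d$ be measurable, and put $g_\omega(x)=\mathbb I_\Gamma(x)\cos(\omega\cdot x)$. Let $\Omega=\{\omega\in2\pi\mathbb Z^d:\delta|\omega|^2\le1/\varepsilon\}$. We claim that, for large $n$,
$$\sum_{\omega\in\Omega}\|\mathcal Wg_\omega\|_1^2\le17n\delta^2. \tag{13}$$
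By (8), $|\Omega|\le C\gamma^{-d/2}n/\log^2n$. The vectors $v_j=(e^{\mathrm i\omega\cdot X_j})_{\omega\in\Omega}$ satisfy $|v_j|^2=|\Omega|$ and $\mathbb Ev_jv_j^*=I$. Let $\mathcal F=\{\|\sum_jv_jv_j^*\|_{\rm op}\le2n\}$. By Lemma B.3, $|\Omega|\,\mathbb P(\mathcal F^c)\to0$. On $\mathcal F$,
$$\sum_{\omega\in\Omega}(\mathcal Wg_\omega)^2\le\Big|\sum_jW_j\mathbb I_\Gamma(X_j)v_j\Big|^2\le2n\sum_jW_j^2 .$$
Cauchy–Schwarz and (11) give $(\mathbb E|\mathcal Wg_\omega|\mathbb I_{\mathcal F^c})^2\le4n\delta^2\,\mathbb P(\mathcal F^c)$. So the left side of (13) is at most $16n\delta^2+8n\delta^2|\Omega|\,\mathbb P(\mathcal F^c)$, which proves the claim.

**Step 3: Stripes along the contours of a smooth function.** Identify $\mathbb T^d$ with $[0,1)^d$, and let $\Gamma=[\frac14,\frac34]^d$. Fix a smooth $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $\Gamma$. For $\omega\in2\pi\mathbb Z^d$ and an integer $M\ge2$, put
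$$\xi=\omega/M,\qquad\theta=\xi\cdot x,\qquad f=\chi\cos\theta,\qquad u=\tfrac12+\tfrac14f,\qquad p=u-\tfrac14g_\omega .$$
Then $p$ takes values in $[0,1]$. Under this $p$,
$$\hat p-u=b_0+\tfrac14(\mathcal Wf-f)-\tfrac14\mathcal Wg_\omega+\text{noise}.$$
For $|\xi|\ge1$, the Hessian of $f$ is at most $C|\xi|^2$. Step 1 therefore gives
$$\|\hat p-u\|_1\le C_1\delta|\xi|^2+\|\mathcal Wg_\omega\|_1. \tag{14}$$

We now build a monotone test that detects the stripes. Let $T_M$ be the Chebyshev polynomial with $T_M(\cos\theta)=\cos M\theta$. Define
$$\psi(t)=t+\frac{(1-t^2)\,T_M(t)}M\quad\text{for }|t|\le1,\qquad\psi(t)=\operatorname{sign}t\quad\text{otherwise}.$$
This function is continuous, and
$$\psi'(\cos\theta)=1+\sin\theta\sin M\theta-\tfrac2M\cos\theta\cos M\theta\in[0,2].$$
Thus $\varphi(v)=\frac18\psi(4v-2)$ belongs to $\Phi$, and $|\varphi|\le\frac18$. We have
$$\mathbb E(u-p)\varphi(u)=\frac1{32}\int_\Gamma\Big(\cos M\theta\cos\theta+\frac{\sin^2\theta\cos^2M\theta}M\Big)dx .$$

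For $k\ge1$, integrating in the largest coordinate of $\xi$ gives $|\int_\Gamma\cos k\theta\,dx|\le C/(k|\xi|)$. The first product has frequencies $k=M\pm1$, so its integral is $O(1/(M|\xi|))$. The product $\sin^2\theta\cos^2M\theta$ equals $\frac14$ plus a bounded combination of cosines with $k\in\{2,\,2M,\,2M\pm2\}$. Hence there are $c_1,C_0>0$ such that
$$\mathbb E(u-p)\varphi(u)\ge c_1/M\qquad\text{whenever }|\xi|\ge C_0 .$$

Pointwise,
$$(\hat p-p)\varphi(\hat p)-(u-p)\varphi(u)=(\hat p-u)\varphi(\hat p)+(u-p)\big(\varphi(\hat p)-\varphi(u)\big)\ge-|\hat p-u| .$$
Also $\mathbb E(\hat p-p)\varphi(\hat p)=\mathbb E(\hat p-Y)\varphi(\hat p)\le\varepsilon$. Take $C_0\ge1$ and combine these facts with (14):
$$\|\mathcal Wg_\omega\|_1\ge\frac{c_1}M-\frac{C_1\delta|\omega|^2}{M^2}-\varepsilon\qquad\text{whenever }|\omega|\ge C_0M. \tag{15}$$

**Step 4: A response at every frequency.** Let $A=\max\{2,4C_1/c_1\}$ and $\kappa=\min\{1,c_1/(8A)\}$. For $1\le\delta|\omega|^2\le\kappa/\varepsilon$, choose $M=\lceil A\delta|\omega|^2\rceil$. Then $2\le M\le2A\delta|\omega|^2$, and both subtracted terms in (15) are at most $c_1/(4M)$. By (8), $M/|\omega|\le2A\sqrt{\delta/\varepsilon}=o(1)$, so (15) applies. We obtain
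$$\|\mathcal Wg_\omega\|_1\ge\frac c{\delta|\omega|^2}\qquad\text{for }1\le\delta|\omega|^2\le\kappa/\varepsilon. \tag{16}$$

**Step 5: Completing the proof.** Suppose first that $\varepsilon\le\kappa/4$. Sum the squares of (16) over dyadic shells and use (13):
$$17n\delta^2\ge c\,\delta^{-d/2}\int_1^{\sqrt{\kappa/\varepsilon}}t^{d-5}\,dt\ge c\,\delta^{-d/2}\Lambda .$$

If $\varepsilon>\kappa/4$, then $\Lambda\le C$, and we take $\Gamma=\mathbb T^d$ instead. For $0<\delta|\omega|^2\le\frac18$, inequality (12) gives $\|\mathcal Wg_\omega\|_1\ge\frac2\pi-\frac14$. There are at least $c\delta^{-d/2}$ such frequencies. So (13) again gives $n\delta^2\ge c\,\delta^{-d/2}\Lambda$.

In both cases, $\delta^{(d+4)/2}\ge c\Lambda/n=ch^{d+4}$. Thus $\gamma^{(d+4)/2}\ge c$. A smaller fixed $\gamma$ gives a contradiction, which proves the lower bound. ∎

### B.8 Proof of Proposition 2.1

The law of $\cos(\omega_nX)$ does not depend on $n$ and has no atom at zero. By a subsequence argument, it suffices to treat queries $x_n$ that stay away from the endpoints and satisfy $a_n:=\frac14\cos(\omega_nx_n)\to a\ne0$.

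**Step 1: The limiting objective.** Rescale distances by $r=\omega_n|X_i-x_n|$. The number of samples with $r\le6\pi$ tends to infinity in probability. For these samples $r$ is uniform, and $\mathbb P(Y_i=1\mid r)=\frac12+a_n\cos r$.

Put $t_m=\omega_nm/(2n)$. Over LAPE's grid, these numbers asymptotically fill $[\pi,5\pi]$. By Glivenko–Cantelli, the $m$-th neighbor has $r=t_m+o_P(1)$, uniformly in $m$. LAPE's bandwidth is the distance to the $\lfloor\sqrt n/2\rfloor$-th neighbor. So its unnormalized validation weights converge uniformly to $w(r)=\exp(-r^2/(25\pi^2))$. Define
$$S_0(t)=\frac{\sin t}t,\qquad S_1(t)=\frac{\int_0^tw(r)\cos r\,dr}{\int_0^tw(r)\,dr}.$$
Uniformly in $m$, the smoothed local frequency and its leave-one-out versions equal $\frac12+aS_0(t_m)+o_P(1)$. The weighted frequency of the validation labels equals $\frac12+aS_1(t_m)+o_P(1)$.

The objective is therefore $J(t_m,\alpha)+o_P(1)$, uniformly in $(m,\alpha)$. Here $J(t,\alpha)$ is the expected log loss of the forecast $\frac12+\alpha aS_0(t)$ under a Bernoulli law with mean $\frac12+aS_1(t)$. Let $\mathsf H$ be the binary entropy. Then $J\ge\mathsf H(\frac12+aS_1)$, with equality if $\alpha S_0=S_1$.

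**Step 2: Candidates that do not reverse the sign.** Suppose $\alpha S_0(t)\ge0$. Either $\alpha S_0(t)=0$ and $J=\log2$, or $t\ge2\pi$. In the latter case, the second mean value theorem gives $|\int_0^tw\cos|\le1$. Also $\int_0^tw\ge2\pi(1-\frac4{75})>5.9$. Thus $|S_1(t)|<0.17$. In both cases, $J\ge\mathsf H(\frac12+0.17a)$.

**Step 3: A better candidate.** Let $t_0=3\pi/2$. Integration by parts gives
$$\int_0^{t_0}w\cos=-e^{-0.09}+\frac2{25\pi^2}\int_0^{t_0}r\,w(r)\sin r\,dr .$$
The integrals of $r\sin r$ over $[0,\pi]$ and $[\pi,t_0]$ are $\pi$ and $-\pi-1$. On $[0,t_0]$ we have $0.91\le w\le1$. So the displayed quantity lies in $[-0.93,-0.91]$.

Moreover, $\int_0^{t_0}w\in[0.97t_0,t_0]$ and $S_0(t_0)=-1/t_0$. Hence $\alpha_0=S_1(t_0)/S_0(t_0)$ lies in $(0,1)$, and $|S_1(t_0)|>0.19$. It follows that
$$J(t_0,\alpha_0)\le\mathsf H(\tfrac12+0.19a)<\mathsf H(\tfrac12+0.17a).$$

By continuity and compactness, there is $\tau>0$ such that the selected pair satisfies $\alpha S_0(t_m)\le-\tau$ with probability tending to one. LAPE outputs $\frac12+\alpha aS_0(t_m)+o_P(1)$, whereas $p_n(x_n)\to\frac12+a$. These lie on opposite sides of $\frac12$. ∎
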